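\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\newtheorem{clm}{Claim}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\cmx}[1]{\|#1\|_{\widehat{\max}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\mainmatter

\title{Ternary LSH, Co-Clustering\\ and the Optimality of the Max Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that over an alphabet of three letters, every similarity matrix
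has an asymmetric $\alpha$-LSH with $\alpha$ at most $1.67$ times its
centralized max-norm. This is below Grothendieck's constant, which is
the limit for two letters. We deduce that a shifted max-norm ball
captures the convex hull of co-clusterings within a factor of $3.363$,
raising the approximation ratio for bipartite MaxCorr from $0.254$ to
$0.297$. Under the Unique Games Conjecture, this ball is an optimal
tractable relaxation for every number of clusters, and it is NP-hard to
raise the ratio above $1/3$.

\medskip\noindent\textbf{Keywords:} Co-Clustering, LSH, Max Norm,
Grothendieck's Inequality
\end{abstract}

\section{Introduction}

When a discrete hypothesis class is replaced by a convex set, the price
is the factor by which this set exceeds the convex hull of the class.
One would like to know this factor, and to know whether another
tractable set would make it smaller.

Neyshabur, Makarychev and Srebro \cite{nms14} raised these questions for
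co-clustering, where the convex hull consists of the asymmetric versions
of Charikar's Locality Sensitive Hashing (LSH) schemes
\cite{charikar02}. Their main theorem, recalled in section
\ref{s:coclustering}, says that the max-norm describes this hull within
a factor of $3K$, or $2K$ if constant shifts are ignored. Here $K$ is at
least Grothendieck's constant $K_G$ and at most Krivine's bound on it.
The dual question is to approximate the MaxCorr objective of correlation
clustering on bipartite graphs. To our knowledge the best result there
is the ratio $0.254$ of Katzelnick and Schwartz \cite{ks20}, that is, a
factor of about $3.94$. They extended Krivine's rounding method
\cite{krivine77} to more than two clusters, improving on the ratio
$0.219$ of Charikar and Wirth \cite{cw04}.

The hash functions constructed in \cite{nms14} are binary, and binary
hash functions cannot give a constant below $K_G$. In section
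\ref{s:relaxation} we show that a third letter brings the constant down
to $1.67<K_G$. We also move the max-norm ball away from the origin, and
obtain a relaxation whose factor, for an unrestricted number of
clusters, lies between $3$ and $3.363$ (Theorem \ref{thm:main}). Our
scheme applies Krivine's preprocessing to the three-way rounding of
Frieze and Jerrum \cite{fj97}. The main step is to control the inverse
of the collision probability of this rounding in the complex plane.

In section \ref{s:optimal} we turn to the second question. Adapting the
method of Raghavendra and Steurer \cite{rs09}, who treated two clusters,
we show that under the Unique Games Conjecture no tractable relaxation
has a smaller worst-case factor than the shifted ball (Theorem
\ref{thm:optimal}). This holds for every number of clusters, with or
without constant shifts.

\section{Co-Clustering and Asymmetric LSH}
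\label{s:coclustering}

This section fixes notation, which follows \cite{nms14}, and describes
what is known. Throughout, $S$ and $T$ are finite sets and
$2\le k\le\infty$, with $[\infty]=\NN$ and $1/\infty=0$. Matrices are
real and indexed by $S\times T$. A scalar added to a matrix is added to
every entry.

\subsection{Cluster Ratios and MaxCorr}

A \emph{co-clustering} is a pair of maps $f:S\to[k]$ and $g:T\to[k]$.
Its incidence matrix $\kappa_{f,g}$ has the entry $1$ where $f(x)=g(y)$
and $-1$ elsewhere. Let $M_k$ be the set of these matrices. An
\textbf{$\alpha$-ALSH} for a matrix $Z$ is a distribution over
co-clusterings with $Z=\alpha\,\EE[\kappa_{f,g}]+\theta$ for some
$\theta\in\RR$. The \emph{cluster ratio} and the \emph{centralized
cluster ratio} are
$$
\rho_k(Z)=\min\{r\ge0 \mid Z\in r\conv M_k\},\qquad
\hat\rho_k(Z)=\min_{\theta\in\RR}\rho_k(Z-\theta).
$$
So $\hat\rho_k(Z)$ is the least $\alpha$ that can be achieved with $k$
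letters. The origin is an interior point of
$\conv M_2\subseteq\conv M_k$. Both ratios are therefore finite,
sublinear in $Z$ and nonincreasing in $k$.

Given a weight matrix $W$, \emph{bipartite MaxCorr} with at most $k$
clusters asks for
$$
\opt_k(W)=\max_{\kappa\in M_k}\inner{W,\kappa},\qquad\text{where }
\inner{W,Z}=\sum_{x,y}W(x,y)Z(x,y).
$$
This value is positive unless $W=0$. We write $\Sigma W$ for the sum of
the entries of $W$. The separation theorem, applied to $\conv M_k$ and
to $\conv M_k+\RR$, gives
\begin{equation}\label{eq:dual}
\rho_k(Z)=\sup_{W\ne0}\frac{\inner{W,Z}}{\opt_k(W)},\qquad
\hat\rho_k(Z)=\sup_{W\ne0,\ \Sigma W=0}\frac{\inner{W,Z}}{\opt_k(W)}.
\end{equation}

\subsection{The Max-Norm and Binary Hashing}

The unit ball of the \emph{max-norm} consists of the matrices
$Y(x,y)=\inner{u_x,v_y}$, where $u_x$ and $v_y$ are vectors of length at
most one in a Hilbert space. By adding one new coordinate for $S$ and
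another for $T$, we can take them to be unit vectors. The
\emph{centralized max-norm} is $\cmx{Z}=\min_\theta\mx{Z-\theta}$. Both
quantities can be computed by semidefinite programming (SDP).

Grothendieck's constant $K_G$ is the least constant such that
$\rho_2(Z)\le K_G\mx{Z}$ for all matrices. The classical bounds, due to
Davie and Reeds \cite{davie84,reeds91} and to Krivine \cite{krivine77},
are
$$
1.676<K_G\le K_R=\frac{\pi}{2\ln(1+\sqrt2)}<1.7823 .
$$
We need only these, though both have been improved
\cite{bmmn13,saha26,peng26,hjm26}. In particular, \cite{saha26} shows
that $K_G\ge6\pi/11>1.713$.

The main theorem of \cite{nms14} gives, for every $k$ and a constant
$K_G\le K\le K_R$,
\begin{equation}\label{eq:nms}
\tfrac12\cmx{Z}\le\hat\rho_k(Z)\le K\cmx{Z},\qquad
\tfrac13\mx{Z}\le\rho_k(Z)\le K\mx{Z}.
\end{equation}
Let $C_k$ be the least constant such that $\hat\rho_k(Z)\le C_k\cmx{Z}$
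for all $S$, $T$ and $Z$. A standard doubling argument shows that with
two letters the shift $\theta$ does not improve the constant.

\begin{clm}\label{claim:binary}
$C_2=K_G$.
\end{clm}
\begin{proof}
Clearly $C_2\le K_G$. Given $Z$, define
$\tilde Z((x,s),(y,t))=stZ(x,y)$ for $s,t\in\{\pm1\}$, so that
$\cmx{\tilde Z}\le\mx{Z}$. Consider an $\alpha$-ALSH for $\tilde Z$ over
the alphabet $\{\pm1\}$. Multiplying its defining identity by $st$ and
averaging over $s,t$ removes the shift:
$$
Z(x,y)=\alpha\,\EE\left[\frac{f(x,1)-f(x,-1)}{2}\cdot
\frac{g(y,1)-g(y,-1)}{2}\right].
$$
An outer product of two vectors with entries in $[-1,1]$ lies in
$\conv M_2$. Hence $\rho_2(Z)\le\hat\rho_2(\tilde Z)\le C_2\mx{Z}$.
\qed
\end{proof}

\section{Ternary Hashing and the Shifted Max-Norm Ball}
\label{s:relaxation}

We now ask how much \eqref{eq:nms} can be improved when $k\ge3$. There
are two sources of improvement: the hash functions can use a third
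letter, and the relaxation does not have to be symmetric about the
origin.

\subsection{The Shifted Ball}

Define the SDP-representable set
$$
B_k=\Big\{\tfrac2k-1+2\big(1-\tfrac1k\big)Y \;\Big|\; \mx{Y}\le1\Big\}.
$$
This is the simplex relaxation of \cite{fj97} with its inequality
constraints left out.

\begin{clm}\label{claim:contain}
$\conv M_k\subseteq B_k$.
\end{clm}
\begin{proof}
Take unit vectors $s_i$, $i\in[k]$, with $\inner{s_i,s_j}=-1/(k-1)$ for
$i\ne j$. Then
$\kappa_{f,g}(x,y)=\frac2k-1+2(1-\frac1k)\inner{s_{f(x)},s_{g(y)}}$, and
$B_k$ is convex.
\qed
\end{proof}

We measure the tightness of $B_k$ by
\begin{equation}\label{eq:D}
D_k=\sup_{S,T}\ \sup_{Z\in B_k}\rho_k(Z),\qquad
\hat D_k=\sup_{S,T}\ \sup_{Z\in B_k}\hat\rho_k(Z)
=2\big(1-\tfrac1k\big)C_k .
\end{equation}
Note that $\hat D_k\le D_k$ and $\hat D_2=D_2=K_G$.

\subsection{Below Grothendieck's Constant}

We can now state the improved bounds.

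\begin{theorem}\label{thm:main}
Let $3\le k\le\infty$. Every matrix $Z$ satisfies
\begin{equation}\label{eq:main1}
\frac{1}{2(1-1/k)}\cmx{Z}\le\hat\rho_k(Z)\le\hat\rho_3(Z)
\le1.67\,\cmx{Z},
\end{equation}
where the constant on the left is the best possible. Moreover,
\begin{equation}\label{eq:main2}
\conv M_k\subseteq B_k\subseteq\Big(3.363-\frac{3.16}{k}\Big)\conv M_3 .
\end{equation}
The optimal constants satisfy
$$
\frac{4\pi}{9}\le C_k\le1.67<K_G,\qquad
\max\Big\{3-\frac4k,\ \frac{8\pi}{9}\Big(1-\frac1k\Big)\Big\}
\le D_k\le3.363-\frac{3.16}{k}.
$$
\end{theorem}

The theorem can be read as a statement about hashing or about
relaxations. For hashing, it shows together with Claim
\ref{claim:binary} that $C_3<C_2$. The upper bound in \eqref{eq:nms} is
thus sharp only for $k=2$, and no better estimate of $K_G$ could yield
\eqref{eq:main1}.

For relaxations, it replaces the factor $3K>5$ of \cite{nms14} by the
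following values.
$$
\begin{array}{l|ccccc}
k & 3 & 4 & 5 & 10 & \infty\\ \hline
D_k\text{ is at most } & \ 2.310\ & \ 2.573\ & \ 2.731\ & \ 3.047\ & \ 3.363\\
D_k\text{ is at least } & 1.861 & 2.094 & 2.234 & 2.6 & 3
\end{array}
$$
The last column improves on the factor $3.94$ of \cite{ks20}. Moving the
center of the ball is necessary for this. By Lemma \ref{lem:lower}
below, a max-norm ball about the origin that contains $M_k$ for all
$S,T$ has radius at least $3-4/k$. Its factor is then at least
$(3-4/k)C_k\ge\frac{4\pi}{9}(3-4/k)$, which exceeds $3.363-3.16/k$ for
every $k\ge3$.

\paragraph{The Choice of Three Letters}
The choice is suggested by the work of Khot and Naor \cite{kn09} on
kernel clustering, where the weight matrix is positive semidefinite.
They conjectured that three planar sectors maximize the sum of the
squared first moments over all partitions of Gaussian space. This
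\emph{propeller conjecture} was recently proved
\cite{openai-propeller,heilman26}, and we use it for the bound
$C_k\ge4\pi/9$. For general weights the higher order terms of the
collision probability must also be cancelled, and our way of doing so
raises the constant from $4\pi/9\approx1.396$ to $1.67$. We do not
determine the exact values of $C_k$ and $D_k$.

\subsection{Proofs}

Let $\xi_1,\xi_2,\xi_3$ be independent standard Gaussian vectors. The
rounding of \cite{fj97} gives a unit vector $u$ the letter
$h(u)=\arg\max_i\inner{\xi_i,u}$. Its collision probability is known in
closed form \cite{gw04,kpw04}: for unit vectors with $\inner{u,v}=t$,
\begin{equation}\label{eq:collision}
\PP[h(u)=h(v)]=\frac13+\frac{9}{8\pi}H(t),\qquad
H(t)=\frac{2}{3\pi}\Big(\arccos^2(-t)-\arccos^2\frac t2\Big).
\end{equation}
We have $H(0)=0$ and $H'(0)=1$. Let $\Phi(z)=\sum_{n\ge1}b_nz^n$ be the
inverse of $H$ near zero. Its coefficients are real and $b_1=1$.
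Krivine's method requires a bound on $\sum_n|b_n|c^n$. In the binary
case the inverse is the sine function. Here we have no formula for it,
so we bound its coefficients through the area of its image.

\begin{lemma}\label{lem:area}
Let $R=16\pi/27$. The series $\Phi$ converges in the disk $|z|<R$, and
$$
\sum_{n\ge1}n\,b_n^2R^{2n}\le\frac{100}{9}.
$$
\end{lemma}
\begin{proof}
The function $\arccos^2$ is holomorphic on $\CC\setminus(-\infty,-1]$,
because the two boundary values of $\arccos$ on $[1,\infty)$ differ only
in sign. So $H$ is holomorphic on
$$
\Omega=\{t\in\CC: |t|<10/3\}\setminus\big((-\infty,-2]\cup[1,\infty)\big),
$$
and $H(\bar t)=\overline{H(t)}$. We claim that $0$ is the only zero of
$H$ in $\Omega$, and that $\liminf|H|\ge R$ at every boundary point of
$\Omega$. By symmetry it suffices to consider $\im t\ge0$.

Put $\varphi=\arcsin t$ and $\psi=\arcsin(t/2)$. Here $\arcsin$ is the
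continuous branch that maps the closed upper half-plane onto the
half-strip $|\re w|\le\pi/2$, $\im w\ge0$. Then
\begin{equation}\label{eq:factor}
\frac{3\pi}{2}H(t)=\Big(\frac\pi2+\varphi\Big)^2-\Big(\frac\pi2-\psi\Big)^2
=(\varphi+\psi)(\pi+\varphi-\psi).
\end{equation}
Both $\re\varphi$ and $\re\psi$ have the sign of $\re t$. Thus
$|\re(\varphi-\psi)|\le\pi/2$, and the second factor never vanishes. If
the first factor vanishes then $t=\sin\varphi=-\sin\psi=-t/2$, so $t=0$.

For the boundary, we check that the product in \eqref{eq:factor} has
modulus at least $\frac{3\pi}{2}R=8\pi^2/9$ in each of three cases.

\emph{Case $t\ge1$.} Here $\re\varphi=\pi/2$ and
$r=\re\psi\in[\pi/6,\pi/2]$. Bounding each factor by its real part, the
modulus is at least $(\frac\pi2+r)(\frac{3\pi}2-r)\ge8\pi^2/9$.

\emph{Case $t\le-2$.} Here $\re\varphi=\re\psi=-\pi/2$, so each factor
has modulus at least $\pi$.

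\emph{Case $|t|=10/3$.} From $|\sin w|\le\cosh(\im w)$ we get
$\im\varphi\ge\ln6.5$ and $\im\psi\ge\ln3$. Hence
$|\varphi+\psi|\ge\ln19.5>2.97$. The relation $\sin\varphi=2\sin\psi$
can be rewritten as
$$
e^{i(\varphi-\psi)}=\frac{1-e^{2i\varphi}}{2(1-e^{2i\psi})},
\qquad\text{where } |e^{2i\varphi}|\le\frac1{42},\quad
|e^{2i\psi}|\le\frac19 .
$$
Taking arguments gives
$|\re(\varphi-\psi)|\le\arcsin\frac1{42}+\arcsin\frac19<0.14$. So
$|\pi+\varphi-\psi|>3$, and the modulus exceeds $8.91>8\pi^2/9$.

This proves the claim. It follows that $H$ is a proper holomorphic map
from $\{t\in\Omega:|H(t)|<R\}$ to the disk $|z|<R$. Such a map takes
every value equally often, counting multiplicity, and $H$ takes the
value $0$ once. So it is a conformal bijection, and its inverse is
$\Phi$. The image of $\Phi$ has area $\pi\sum_n n\,b_n^2R^{2n}$ and lies
in a disk of radius $10/3$.
\qed
\end{proof}

\begin{lemma}\label{lem:sum}
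If $0<c\le0.8361$ then $\sum_{n\ge1}|b_n|c^n<1$.
\end{lemma}
\begin{proof}
We may assume $c=0.8361$. With $a=1/(2\pi)$, series reversion (see
appendix \ref{s:series}) gives
$$
\begin{array}{c|l|c|c}
\ n\ & \ b_n & \ |b_n|\le\ & \ |b_n|c^n\le\ \\ \hline
2 & \ -a & 0.15916 & 0.11127\\[2pt]
3 & \ 2a^2-\frac18 & 0.07434 & 0.04346\\[2pt]
4 & \ -5a^3+\frac5{24}a & 0.01301 & 0.00636\\[2pt]
5 & \ 14a^4-\frac18a^2-\frac3{640} & 0.00113 & 0.00047\\[2pt]
6 & \ -42a^5-\frac76a^3+\frac7{128}a & 0.00029 & 0.00010\\[2pt]
7 & \ 132a^6+\frac{35}4a^4-\frac{67}{288}a^2-\frac{67}{35840}\ & 0.00001 & 0.00001
\end{array}
$$
Adding $b_1c=0.8361$, we get $\sum_{n\le7}|b_n|c^n<0.9978$. Since
$c/R<0.45$, the Cauchy--Schwarz inequality and Lemma \ref{lem:area} give
\begin{align*}
\sum_{n\ge8}|b_n|c^n
&\le\Big(\sum_{n\ge8}n\,b_n^2R^{2n}\Big)^{1/2}
\Big(\sum_{n\ge8}\frac{0.45^{2n}}{n}\Big)^{1/2}\\
&\le\sqrt{\frac{100}{9}-R^2}\cdot\frac{0.45^8}{\sqrt{8(1-0.45^2)}}
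<2.77\cdot0.00067<0.0019 .
\end{align*}
The whole sum is less than $0.9997$.
\qed
\end{proof}

\begin{lemma}\label{lem:ternary}
If $\mx{Y}\le1$ then $\frac{1}{1.67}Y-\frac13\in\conv M_3$.
Consequently, $\hat\rho_3(Z)\le1.67\,\cmx{Z}$ for every $Z$.
\end{lemma}
\begin{proof}
Write $Y(x,y)=\inner{u_x,v_y}$ with unit vectors, and let
$c=4\pi/(9\cdot1.67)<0.8361$. As in \cite{krivine77,an06}, define
$$
u'_x=\bigoplus_{n\ge1}\sqrt{|b_n|c^n}\,u_x^{\otimes n},\qquad
v'_y=\bigoplus_{n\ge1}\sign(b_n)\sqrt{|b_n|c^n}\,v_y^{\otimes n}.
$$
By Lemma \ref{lem:sum} these vectors have length less than one, and
$\inner{u'_x,v'_y}=\Phi(cY(x,y))$. Extend them to unit vectors without
changing these inner products. In their span, which has finite
dimension, set $f(x)=h(u'_x)$ and $g(y)=h(v'_y)$. By
\eqref{eq:collision},
$$
\EE[\kappa_{f,g}(x,y)]=-\frac13+\frac9{4\pi}H\big(\Phi(cY(x,y))\big)
=-\frac13+\frac{Y(x,y)}{1.67}.
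$$
So $\hat\rho_3(Y)\le1.67$. The second statement follows because
$\hat\rho_3$ is positively homogeneous and invariant under shifts.
\qed
\end{proof}

The shift $-1/3$ produced by this scheme is close to the one that
$B_\infty$ requires. A small amount of binary hashing makes up the
difference.

\begin{lemma}\label{lem:mix}
For $3\le k\le\infty$ and $Z\in B_k$ we have $\rho_3(Z)\le3.363-3.16/k$.
\end{lemma}
\begin{proof}
By the definition of $B_k$, we have $Z=\frac2kY+(1-\frac2k)(2Y-1)$ for
some $Y$ with $\mx{Y}\le1$. Now $\rho_3(Y)\le\rho_2(Y)<1.7823$, and
$$
2Y-1=3\Big(\frac{Y}{1.67}-\frac13\Big)+\Big(2-\frac{3}{1.67}\Big)Y .
$$
Lemma \ref{lem:ternary} and sublinearity give
$\rho_3(2Y-1)\le3+0.2036\cdot1.7823<3.363$. Therefore
$\rho_3(Z)\le\frac2k\cdot1.783+(1-\frac2k)\cdot3.363=3.363-3.16/k$.
\qed
\end{proof}

We turn to the lower bounds.

\begin{lemma}\label{lem:lower}
For $2\le k\le\infty$ and every $Z$,
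$$
\cmx{Z}\le2\big(1-\tfrac1k\big)\hat\rho_k(Z),\qquad
\mx{Z}\le\big(3-\tfrac4k\big)\rho_k(Z),
$$
and neither constant can be reduced. Also, $D_k\ge3-4/k$.
\end{lemma}
\begin{proof}
Both inequalities follow from Claim \ref{claim:contain} and the triangle
inequality. For finite $k$, let $Z=2I_k-1\in M_k$. The matrix $Z-\theta$
has the eigenvalue $2$ with multiplicity $k-1$, and its remaining
eigenvalue is $2-(1+\theta)k$. The trace norm of $UV^\top$ is at most
$\|U\|_F\|V\|_F$, so the max-norm of a $k\times k$ matrix is at least
its trace norm divided by $k$. Hence $\cmx{Z}\ge2(1-1/k)$ and
$\mx{Z}\ge3-4/k$. For $k=\infty$, use the same matrices with growing
size.

Finally, $Y=-1$ shows that the constant matrix $4/k-3$ belongs to $B_k$.
Its cluster ratio is at least $3-4/k$, since the matrices in $\conv M_k$
have entries in $[-1,1]$.
\qed
\end{proof}

The last lemma uses two facts about a standard Gaussian vector
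$\xi\in\RR^d$. The first is the propeller inequality: every measurable
partition of $\RR^d$ into finitely many sets $A_i$ satisfies
\begin{equation}\label{eq:propeller}
\sum_i\big\|\EE[\xi\,1_{\xi\in A_i}]\big\|^2\le\frac{9}{8\pi}.
\end{equation}
It is proved in \cite{kn09} for three sets, in \cite{hjn13} for four,
and in the preprints \cite{openai-propeller,heilman26} in general.

The second is that for every $\delta>0$ there are a dimension $d$, a
finite set $P\subset\RR^d$ of unit vectors and a measurable map
$\nu:\RR^d\to P$ with
\begin{equation}\label{eq:net}
\EE\big\|\nu(\xi)-\xi/\sqrt d\big\|^2\le\delta^2 .
\end{equation}
Indeed, $\EE(\|\xi\|/\sqrt d-1)^2\le\EE(\|\xi\|^2/d-1)^2=2/d$. So we can
take $d$ large, and let $\nu(\xi)$ be the point nearest to $\xi/\|\xi\|$
in a fine net of the sphere.

\begin{lemma}\label{lem:propeller}
$C_k\ge4\pi/9$ for every $k$.
\end{lemma}
\begin{proof}
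We use a bipartite form of the Gaussian example of \cite{kn09}. Let
$0<\delta<1$, $S=T=P$ and $Z(x,y)=\inner{x,y}$, so $\cmx{Z}\le1$. Let
$\xi'$ be an independent copy of $\xi$, and define $W$ by
$\inner{W,X}=\EE[\inner{\xi,\xi'}X(\nu(\xi),\nu(\xi'))]$ for all $X$.
Then $\Sigma W=0$. By Cauchy--Schwarz and \eqref{eq:propeller},
$$
\inner{W,\kappa_{f,g}}=2\sum_i\big\langle\EE[\xi\,1_{f(\nu(\xi))=i}],\
\EE[\xi\,1_{g(\nu(\xi))=i}]\big\rangle\le\frac9{4\pi}.
$$
Let $A=\EE[\xi\,\nu(\xi)^\top]$. Expanding \eqref{eq:net} gives
$\tr A\ge(1-\delta^2/2)\sqrt d$, so
$$
\inner{W,Z}=\|A\|_F^2\ge(\tr A)^2/d\ge(1-\delta^2/2)^2 .
$$
Now apply \eqref{eq:dual} and let $\delta\to0$.
\qed
\end{proof}

Lemmas \ref{lem:ternary} and \ref{lem:lower} give \eqref{eq:main1}, and
Claim \ref{claim:contain} and Lemma \ref{lem:mix} give \eqref{eq:main2}.
The lower bounds on $C_k$ and $D_k$ follow from Lemmas \ref{lem:lower}
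and \ref{lem:propeller} and from \eqref{eq:D}. This proves Theorem
\ref{thm:main}.

\section{Optimality of the Max-Norm}
\label{s:optimal}

The set $B_k$ looks wasteful: for $k\ge3$ it even contains matrices with
entries below $-1$. One could remove these, add triangle inequalities,
or pass to a higher level of an SDP hierarchy. We now give evidence that
none of this helps in the worst case.

\subsection{The Approximation Threshold}

A \emph{unique game} is a bipartite multigraph with a permutation
$\pi_e$ of $[L]$ on each edge $e=(p,q)$, where $p$ is the left endpoint.
A labeling $\ell$ of the vertices satisfies $e$ if
$\pi_e(\ell(q))=\ell(p)$. The value of the game is the largest fraction
of edges that one labeling satisfies. Khot's Unique Games Conjecture
(UGC) \cite{khot02} states that for every $\eta>0$ there is an $L$ for
which it is NP-hard to distinguish value at least $1-\eta$ from value at
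most $\eta$. A proof was recently announced \cite{openai-ugc}. We keep
it as an explicit hypothesis.

\begin{theorem}\label{thm:optimal}
Fix $2\le k\le\infty$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, a randomized polynomial-time
algorithm finds a co-clustering with at most $k$ clusters and
$\EE\inner{W,\kappa_{f,g}}\ge(1-\varepsilon)\opt_k(W)/D_k$.
\item[(b)] Under the UGC, it is NP-hard to approximate $\opt_k(W)$
within any constant factor smaller than $D_k$.
\end{itemize}
For inputs restricted to $\Sigma W=0$, both statements hold with
$\hat D_k$ in place of $D_k$.
\end{theorem}

We note two consequences. First, $3\le D_\infty\le3.363$ by Theorem
\ref{thm:main}. So bipartite MaxCorr has a $0.297$-approximation
algorithm, and under the UGC every ratio above $1/3$ is NP-hard.

Second, consider any family of convex sets $B\supseteq M_k$, one for
each $S$ and $T$, over which linear functions can be maximized in
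polynomial time to any fixed relative accuracy. By \eqref{eq:dual},
maximizing over $B$ approximates $\opt_k(W)$ within the factor
$\sup_{Z\in B}\rho_k(Z)$, and within $\sup_{Z\in B}\hat\rho_k(Z)$ when
$\Sigma W=0$. Assuming the UGC and $\mathsf{P}\ne\mathsf{NP}$, we
conclude that
$$
\sup_{S,T}\ \sup_{Z\in B}\rho_k(Z)\ge D_k,\qquad
\sup_{S,T}\ \sup_{Z\in B}\hat\rho_k(Z)\ge\hat D_k .
$$
Under these assumptions, this answers for co-clustering the question in
\cite{nms14} of whether a tighter relaxation exists. The centralized
max-norm is optimal as it stands, and the max-norm ball is optimal once
it is shifted.

\paragraph{Earlier Threshold Results}
The case $k=2$ of Theorem \ref{thm:optimal} is due to Raghavendra and
Steurer \cite{rs09}. We follow their proof, including the reduction
scheme of \cite{kkmo07}. For finite $k$, Raghavendra's general theory
\cite{raghavendra08} ties the threshold to an SDP that also enforces
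local consistency. Garc\'{\i}a-Soriano and Miyauchi \cite{gm26} apply
that theory to the different objective MaxAgree, where they obtain
optimality of an SDP with nonnegativity constraints. What we add is that
for bipartite MaxCorr all such constraints can be dropped. The reason is
that the weights are signed, so the test below may use correlations
smaller than $-1/(k-1)$, which no distribution on pairs of letters
realizes.

\subsection{Proofs}

\begin{lemma}\label{lem:algorithm}
Part (a) of Theorem \ref{thm:optimal} holds, in both versions.
\end{lemma}
\begin{proof}
Let $s=\max\{\inner{W,Y}:\mx{Y}\le1\}$, so that
$s\le K_G\opt_2(W)\le2\opt_k(W)$. Put $\delta=\varepsilon/12$. Solve the
SDP to obtain $Y(x,y)=\inner{u_x,v_y}$, with unit vectors, such that
$\inner{W,Y}\ge(1-\delta)s$. Take $d$, $P$ and $\nu$ from
\eqref{eq:net}. Draw a matrix $\Xi$ with $d$ rows and independent
standard Gaussian entries, and let
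$Y'(x,y)=\inner{\nu(\Xi u_x),\nu(\Xi v_y)}$.

In the Hilbert space of square-integrable random vectors,
$\Xi u_x/\sqrt d$ and $\Xi v_y/\sqrt d$ are unit vectors with inner
product $Y(x,y)$. They are within distance $\delta$ of the unit vectors
$\nu(\Xi u_x)$ and $\nu(\Xi v_y)$. So $\mx{\EE Y'-Y}\le2\delta$, and
$\EE\inner{W,Y'}\ge(1-3\delta)s$.

Add up the rows of $W$ that are sent to the same point of $P$, and do
the same with the columns. This gives a matrix $\bar W$ on $P\times P$
with $\Sigma\bar W=\Sigma W$. It has constant size, so we can find an
optimal co-clustering for it by exhaustive search and pull this back to
$S$ and $T$. The Gram matrix of $P$ has max-norm at most one, so
\eqref{eq:dual} gives
$$
D_k\opt_k(\bar W)\ge\big(\tfrac2k-1\big)\Sigma W
+2\big(1-\tfrac1k\big)\inner{W,Y'},
$$
and the same holds with $\hat D_k$ if $\Sigma W=0$. The expectation of
the right side is at least
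$\max_{Z\in B_k}\inner{W,Z}-6\delta s\ge(1-12\delta)\opt_k(W)$.
\qed
\end{proof}

For part (b), let $k$ be finite for now. Fix rational matrices $W$ and
$Y$ with $\sum_{x,y}|W(x,y)|=1$ and $Y(x,y)=\inner{u_x,v_y}$ for unit
vectors. Let $Z=\frac2k-1+2(1-\frac1k)Y$, and fix a rational
$\delta\in(0,1)$.

Choose an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ of the
real functions on $[k]$ with the uniform measure. A function
$F:[k]^L\to\RR^k$ has an expansion
$F(z)=\sum_\sigma\hat F(\sigma)\prod_j\chi_{\sigma_j}(z_j)$ over
$\sigma\in\{0,\dots,k-1\}^L$. Let $|\sigma|$ be the number of nonzero
entries of $\sigma$, and for $t\in[-1,1]$ put
$$
\Inf_j^{\le m}(F)=\sum_{\sigma_j\ne0,\ |\sigma|\le m}\|\hat F(\sigma)\|^2,
\qquad
\Stab_t(F,G)=\sum_\sigma t^{|\sigma|}\inner{\hat F(\sigma),\hat G(\sigma)}.
$$
Let $\Delta\subset\RR^k$ be the probability simplex, with vertices
$\mathbf e_1,\dots,\mathbf e_k$. For $F,G:[k]^L\to\Delta$ define the
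test
$$
\TT(F,G)=\sum_{x,y}W(x,y)\big(2\Stab_{t_{xy}}(F,G)-1\big),\qquad
t_{xy}=(1-\delta)^2Y(x,y).
$$
It is affine in each argument, and $|\TT(F,G)|\le3$ by Parseval's
identity.

\begin{lemma}\label{lem:test}
If $F(z)=G(z)=\mathbf e_{z_j}$ for some $j$, then
$\TT(F,G)\ge\inner{W,Z}-4\delta$. Moreover, there are $m$ and $\tau>0$,
depending only on $k$ and $\delta$, with the following property. If
$F,G:[k]^L\to\Delta$ have $\Inf_j^{\le m}(F)\le\tau$ and
$\Inf_j^{\le m}(G)\le\tau$ for all $j$, then
$\TT(F,G)\le\opt_k(W)+4\delta$.
\end{lemma}
\begin{proof}
In the first case $\Stab_t(F,G)=\frac1k+(1-\frac1k)t$, and the bound
follows from $|t_{xy}-Y(x,y)|\le2\delta$.

For the second statement, let $\xi=(\xi_{j,i})$ be a standard Gaussian
vector in $\RR^{L(k-1)}$, and put
$$
Q_F(\xi)=\sum_\sigma(1-\delta)^{|\sigma|}\hat F(\sigma)
\prod_{j:\sigma_j\ne0}\xi_{j,\sigma_j}.
$$
The invariance principle of Mossel, O'Donnell and Oleszkiewicz
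\cite[Theorem 3.20]{moo10} gives the following. For all $k$, $\delta$
and $\omega>0$ there are $m$ and $\tau>0$ such that, whenever
$\phi:[k]^L\to[0,1]$ has $\Inf_j^{\le m}(\phi)\le\tau$ for all $j$, the
mean squared distance from $Q_\phi(\xi)$ to $[0,1]$ is at most $\omega$.
We apply this to each coordinate of $F$, with $\omega=\delta^2/(4k^2)$.

The coordinates of $Q_F$ sum to one identically, because those of $F$
do. Let $Q_F^+$ and $Q_F^-$ be the coordinatewise positive and negative
parts, and let $\bar Q_F=Q_F^+/\|Q_F^+\|_1\in\Delta$. Pointwise,
$$
\|Q_F-\bar Q_F\|_2\le\|Q_F-\bar Q_F\|_1=2\|Q_F^-\|_1
\le2\sqrt k\,\|Q_F^-\|_2 .
$$
Hence $\EE\|Q_F-\bar Q_F\|_2^2\le4k^2\omega=\delta^2$, and likewise for
$G$.

Let $\Xi$ be a standard Gaussian matrix with $L(k-1)$ rows. Expanding
the polynomials gives
$\Stab_{t_{xy}}(F,G)=\EE\inner{Q_F(\Xi u_x),Q_G(\Xi v_y)}$. Each of
$Q_F,Q_G,\bar Q_F,\bar Q_G$ has $L_2$ norm at most one, so passing to
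$\bar Q_F$ and $\bar Q_G$ changes this expectation by at most $2\delta$.
Thus
$$
\TT(F,G)\le4\delta+\EE\sum_{x,y}W(x,y)
\big(2\inner{\bar Q_F(\Xi u_x),\bar Q_G(\Xi v_y)}-1\big).
$$
Given $\Xi$, draw each $f(x)$ from the distribution $\bar Q_F(\Xi u_x)$
and each $g(y)$ from $\bar Q_G(\Xi v_y)$, independently. The sum above
is the conditional expectation of $\inner{W,\kappa_{f,g}}$, so it is at
most $\opt_k(W)$.
\qed
\end{proof}

\begin{lemma}\label{lem:reduction}
For every $\varepsilon>0$ there is an $\eta>0$ such that, for each fixed
$L$, a unique game can be mapped in polynomial time to a matrix $W'$
with $\Sigma W'=\Sigma W$ for which
\begin{itemize}
\item $\opt_k(W')\ge\inner{W,Z}-\varepsilon$ if the game has value at
least $1-\eta$;
\item $\opt_k(W')\le\opt_k(W)+\varepsilon$ if the game has value at most
$\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\delta\le\varepsilon/8$, and take $m$ and $\tau$ from Lemma
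\ref{lem:test}. For $z,z'\in[k]^L$ let
$$
w(z,z')=\sum_{x,y}W(x,y)\prod_{j=1}^L
\big(1+t_{xy}(k\,1_{z_j=z'_j}-1)\big).
$$
Note that $k\,1_{z_j=z'_j}-1=\sum_{i\ge1}\chi_i(z_j)\chi_i(z'_j)$. So
for independent uniform $z,z'$ we have $\EE\,w(z,z')=\Sigma W$ and
\begin{equation}\label{eq:kernel}
\TT(F,G)=\EE\big[w(z,z')\big(2\inner{F(z),G(z')}-1\big)\big].
\end{equation}

Let $p$ be the left endpoint of a random edge of the game. Given $p$,
let $e=(p,q)$ and $e'=(p,q')$ be independent random edges at $p$. The
rows and the columns of $W'$ are indexed by pairs consisting of a right
vertex and a point of $[k]^L$. We define $W'$ by requiring, for all $X$,
$$
\inner{W',X}=\EE\big[w(z,z')\,
X\big((q,z\circ\pi_e),(q',z'\circ\pi_{e'})\big)\big],
$$
where $(z\circ\pi)_i=z_{\pi(i)}$. This matrix is computable in
polynomial time, and $\Sigma W'=\Sigma W$.

Given a co-clustering $(f,g)$ for $W'$, put $F^q(z)=\mathbf e_{f(q,z)}$
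and $F_e(z)=F^q(z\circ\pi_e)$. Let $F_p$ be the average of $F_e$ over
the edges at $p$. Define $G^q$, $G_e$ and $G_p$ from $g$ in the same
way. By \eqref{eq:kernel},
$$
\inner{W',\kappa_{f,g}}=\EE\,\TT(F_e,G_{e'})=\EE\,\TT(F_p,G_p).
$$

Suppose that $\ell$ satisfies at least a $1-\eta$ fraction of the edges.
Set $f(q,z)=g(q,z)=z_{\ell(q)}$. With probability at least $1-2\eta$
both $e$ and $e'$ are satisfied, and then
$F_e(z)=G_{e'}(z)=\mathbf e_{z_{\ell(p)}}$. By Lemma \ref{lem:test} and
$|\TT|\le3$,
$$
\opt_k(W')\ge\inner{W,Z}-4\delta-12\eta .
$$

Now suppose that the value is at most $\eta$, and let $(f,g)$ be
arbitrary. Let $\beta$ be the probability that
$\Inf_j^{\le m}(F_p)>\tau$ for some $j$. Label each such $p$ with such a
$j$. Influences are convex and at most one. Hence, for at least a
$\tau/2$ fraction of the edges $e=(p,q)$ at $p$,
$$
\Inf^{\le m}_{\pi_e^{-1}(j)}(F^q)=\Inf_j^{\le m}(F_e)\ge\tau/2 .
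$$
Since $\sum_i\Inf_i^{\le m}(F^q)\le m$, each $q$ has at most $2m/\tau$
coordinates of influence at least $\tau/2$. Label $q$ with a random one
of them, and label all remaining vertices arbitrarily. In expectation
this satisfies at least a $\beta\tau^2/(4m)$ fraction of the edges, so
$\beta\le4m\eta/\tau^2$. The same bound holds for $G_p$. By Lemma
\ref{lem:test},
$$
\inner{W',\kappa_{f,g}}\le\opt_k(W)+4\delta+24m\eta/\tau^2 .
$$
As $m$ and $\tau$ do not depend on $L$, we can choose $\eta$ so small
that both error terms are at most $\varepsilon$.
\qed
\end{proof}

\begin{lemma}\label{lem:hard}
Part (b) of Theorem \ref{thm:optimal} holds, in both versions.
\end{lemma}
\begin{proof}
Let $1\le\gamma<D_k$. By \eqref{eq:dual} there are $W$ and
$Z=\frac2k-1+2(1-\frac1k)Y\in B_k$ with $\inner{W,Z}>\gamma\opt_k(W)$.
By continuity and scaling, we may assume that $W$ and $Y$ are rational
and $\sum_{x,y}|W(x,y)|=1$. If $\gamma<\hat D_k$, we may also assume
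$\Sigma W=0$, and then $\Sigma W'=0$. For finite $k$ and small
$\varepsilon$, the two bounds in Lemma \ref{lem:reduction} differ by a
factor greater than $\gamma$, which proves the statement.

For $k=\infty$, apply Lemma \ref{lem:reduction} to $W$ and $Y$ with a
large finite alphabet size $l$. Replacing $k$ by $l$ changes each entry
of $Z$ by at most $4/l$. So in the first case of the lemma,
$$
\opt_\infty(W')\ge\opt_l(W')\ge\inner{W,Z}-4/l-\varepsilon .
$$
For the second case, compose an optimal co-clustering $\kappa$ for $W'$
with a uniformly random map from its letters to $[l]$. The expected
incidence matrix is $(1-1/l)\kappa+1/l$. Since $|\Sigma W'|\le1$,
$$
(1-1/l)\opt_\infty(W')\le\opt_l(W')+1/l
\le\opt_\infty(W)+\varepsilon+1/l .
$$
For large $l$ and small $\varepsilon$ the two bounds again differ by a
factor greater than $\gamma$.
\qed
\end{proof}

\appendix

\section{Series Reversion}
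\label{s:series}

Here we derive the coefficients used in Lemma \ref{lem:sum}. With
$a=1/(2\pi)$, formula \eqref{eq:collision} reads
$$
H(t)=\frac23\Big(\arcsin t+\arcsin\frac t2\Big)
+\frac{4a}{3}\Big(\arcsin^2t-\arcsin^2\frac t2\Big).
$$
We have $\arcsin t=t+\frac16t^3+\frac3{40}t^5+\frac5{112}t^7+\cdots$ and
$\arcsin^2t=t^2+\frac13t^4+\frac8{45}t^6+\cdots$. So
$H(t)=t+\sum_{n\ge2}a_nt^n$, where
$$
a_2=a,\quad a_3=\frac18,\quad a_4=\frac{5a}{12},\quad
a_5=\frac{33}{640},\quad a_6=\frac{7a}{30},\quad a_7=\frac{215}{7168}.
$$
The coefficients of the inverse series are \cite[3.6.25]{as64}
\begin{align*}
b_2&=-a_2,\\
b_3&=2a_2^2-a_3,\\
b_4&=-5a_2^3+5a_2a_3-a_4,\\
b_5&=14a_2^4-21a_2^2a_3+6a_2a_4+3a_3^2-a_5,\\
b_6&=-42a_2^5+84a_2^3a_3-28a_2^2a_4-28a_2a_3^2+7a_2a_5+7a_3a_4-a_6,\\
b_7&=132a_2^6-330a_2^4a_3+120a_2^3a_4+180a_2^2a_3^2-36a_2^2a_5-72a_2a_3a_4\\
&\qquad-12a_3^3+8a_2a_6+8a_3a_5+4a_4^2-a_7 .
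\end{align*}
Substitution gives the polynomials in Lemma \ref{lem:sum}. At
$a=0.15915494\ldots$ their values, to within $10^{-7}$, are
\begin{gather*}
b_2=-0.1591549,\qquad b_3=-0.0743394,\qquad b_4=0.0130001,\\
b_5=0.0011289,\qquad b_6=-0.0002885,\qquad b_7=-0.0000027 .
\end{gather*}

\end{document}
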